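# Hashed Sketches for Online Factorization Machine with Nearly Optimal Regret and Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorization Machine (FM) predicts with a quadratic form in $d$ features, so training it online by standard convex methods takes $d^2$ space. Sketched Follow-The-Regularized-Leader (SFTRL) reduces the space to $O(md)$. Against comparators of nuclear norm $\tau$, its regret bound pays an extra term of order $\tau\Delta_k/m$, where $\Delta_k$ is a spectral tail of the gradients. We give a randomized algorithm, *Hashed SFTRL*, that reduces this term by a factor $\sqrt{d/\log(dT)}$ in essentially the same space, for any fixed sequence of $T$ examples with convex losses. For bounded gradients its expected regret is $\tilde O(\tau\sqrt T+\tau T/(m\sqrt d))$, which also improves the rate $\tau T/\sqrt{md}$ of random projection. We prove that this trade-off is optimal up to logarithmic factors, and that no deterministic learner attains it.

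**KEYWORDS:** Factorization Machine; Convex Online Learning; Sketching; Memory Lower Bounds

## 1 INTRODUCTION

Factorization Machine [21] extends a linear model with a weight for each pair of features. It is a common tool in recommendation and advertising, where examples arrive as a stream. Learning the weight matrix is a convex problem, and Follow-The-Regularized-Leader (FTRL) solves it with regret $O(\sqrt T)$. In high dimension, however, the matrix is too large to store.

There are two known remedies. Luo et al. [19] introduced SFTRL, which keeps a rank-$O(m)$ sketch of the sum of gradients. Its regret bound contains a tail term that can be as large as $T/m$. Alternatively, one can randomly project the quadratic features to $md$ coordinates [20] and learn in the projected space. The standard analysis of projected features (see [2]) gives an extra term $T/\sqrt{md}$. This is better in the worst case, but it does not improve when the data is close to low rank.

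We propose Hashed SFTRL (HSFTRL), which improves on both. Our main result, Theorem 4, replaces the tail term of SFTRL,

$$\frac{\max_t\|\Theta_t-\Theta_*\|_*}{m-k}\,\Delta_k,\qquad\text{by}\qquad O\!\left(\sqrt{\frac{\log (dT)}{d}}\cdot\frac{\tau}{m}\,\Delta_k\right),$$

where $\tau$ bounds the nuclear norm of the comparator alone. Table 1 lists the worst-case consequences. For example, at $T=d^2$ all three earlier guarantees need space $d^2$ to give regret $O(\sqrt T)$, while HSFTRL needs $\tilde O(d^{3/2})$.

**Table 1: Worst-case guarantees for bounded gradients and $\tau=1$, without logarithmic factors. The last column assumes $d\le T\le d^3$.**

| Method | Space | Regret | Space for regret $\sqrt T$ |
|---|---|---|---|
| FTRL | $d^2$ | $\sqrt T$ | $d^2$ |
| SFTRL [19] | $md$ | $\sqrt T+T/m$ | $\min\{d\sqrt T,d^2\}$ |
| Random projection [2, 20] | $md$ | $\sqrt T+T/\sqrt{md}$ | $T$ |
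| **HSFTRL** | $md$ | $\sqrt T+T/(m\sqrt d)$ | $\sqrt{dT}$ |
| **Lower bound** | $md$ | $\sqrt T+T/(m\sqrt d)$ | $\sqrt{dT}$ |

The main idea is a cancellation between two learners. A slow learner keeps a low-rank matrix and updates it once per block of rounds. Its delay and its compression cost a multiple of $\|G\|_F^2$, where $G$ is the gradient sum of the block. A fast learner runs on hashed features and restarts in every block. We never ask it to compete with the comparator. We use only that its own linearized loss contains a *negative* multiple of $\|G\|_F^2$, which pays for the slow learner. With $md$ hashed coordinates, this works for blocks of about $md$ rounds, whereas SFTRL must compress about every $m$ rounds.

Unlike SFTRL, our algorithm is randomized, and its guarantee holds in expectation for examples fixed in advance. Theorem 5 shows that the improvement is impossible without randomization.

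Section 2 fixes the setting, and Section 3 describes the algorithm. Section 4 proves the regret bound and Section 5 the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. The $i$-th singular value is $\sigma_i$, taken to be zero beyond the rank. For $A\succeq0$, $\operatorname{tail}_k(A)$ is the sum of all eigenvalues except the $k$ largest.

Throughout, $d\ge2$, $n=d+1$, $1\le m\le n$ and $\ell=\log(2nT)$. We fix an integer $p\ge2$, which affects only constants and running time. The letter $C$ denotes constants that depend only on $p$, and $c$ denotes positive absolute constants.

### 2.2 Factorization Machine

For a feature vector $a_t\in\mathbb R^d$, let $x_t=[a_t^\top,1]^\top\in\mathbb R^n$. As in [19], one matrix $\Theta\in\mathbb R^{n\times n}$ holds the bias, the linear weights and the interactions. The loss in round $t$ is
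$$f_t(\Theta)=\phi_t(x_t^\top\Theta x_t),$$
where $\phi_t:\mathbb R\to\mathbb R$ is convex. The learner predicts $z_t=x_t^\top\Theta_tx_t$. With $q_t=\phi_t'(z_t)$ for a fixed choice of subgradient, the gradient is $\nabla_t=q_tx_tx_t^\top$. Define
$$A^\pm=\sum_{t:\,\pm q_t>0}|q_t|x_tx_t^\top,\qquad \Delta_k=\operatorname{tail}_k(A^+)+\operatorname{tail}_k(A^-).$$
This is the tail quantity of [19], and $\Delta_0=\sum_t\|\nabla_t\|_F$. These quantities always refer to the run of the algorithm under discussion.

### 2.3 Online Convex Optimization

The regret is $\mathrm{Regret}_T(\Theta_*)=\sum_t f_t(\Theta_t)-\sum_t f_t(\Theta_*)$, and the iterates are unconstrained. The result we improve is the following.

**Theorem 1** ([19, Theorem 4]). *SFTRL with step size $\eta$ and sketch size $m$ satisfies, for $k<m$,*
$$\mathrm{Regret}_T(\Theta_*)\le\frac{\|\Theta_*\|_F^2}{2\eta}+2\eta\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{\max_t\|\Theta_t-\Theta_*\|_*}{m-k}\,\Delta_k .$$

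Since $\Theta_1=0$, the maximum is at least $\|\Theta_*\|_*$.

From now on the sequence $(a_t,\phi_t)_{t\le T}$ is arbitrary but fixed before the learner draws its random bits. The comparator is any fixed matrix with $\|\Theta_*\|_*\le\tau$, for instance the best such matrix in hindsight.

## 3 METHODOLOGY

We first construct the sketches and then assemble the algorithm.

### 3.1 Sketching the Gradients of a Block

**A hash for quadratic features.** The coefficients $q_t$ will depend on the hash. We therefore need a guarantee that holds for all coefficient vectors at once.

We use Kashin's theorem for sign matrices [14, 18]. There is an absolute integer $c_0$ such that, for every $n_0$ and $N_0=c_0n_0$, some $F_0\in\{\pm1\}^{N_0\times n_0}$ satisfies
$$\frac{\|F_0y\|_1}{N_0}\ge\frac{\|y\|}{c_0}\quad\text{and}\quad\frac{\|F_0y\|}{\sqrt{N_0}}\le c_0\|y\|\qquad\text{for all }y. \tag{1}$$
A uniformly random sign matrix does so with probability $1-e^{-\Omega(n_0)}$. Fix such a matrix for $n_0=\lceil n^{1/p}\rceil$. Following Indyk and Szarek [12], let $F$ consist of the first $n$ columns of the Kronecker power $F_0^{\otimes p}$. It has $N=N_0^p\le Cn$ rows. It can be applied in $O(n^{1+1/p})$ time and $O(n)$ space.

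Set
$$\kappa=c_0^{2p},\qquad \ell'=2\log(4NTn^6),\qquad S=mn+\lceil3\ell'^3\rceil .$$
To draw a *hash* $h$, multiply the columns of $F$ by independent random signs and call the result $F'$. Then choose rows $u_1,v_1,\dots,u_S,v_S$ of $F'$ independently and uniformly, and let
$$h(y)=S^{-1/2}\big((u_i^\top y)(v_i^\top y)\big)_{i\le S}\in\mathbb R^S .$$
Only the signs and the row indices are stored. The vector $h(y)$ is linear in $yy^\top$, and $\|h(y)\|\le n\|y\|^2$ always holds.

**Theorem 2.** *Fix $y_1,\dots,y_T\in\mathbb R^n$. There are an event $\mathcal E$ and a random variable $\xi\in[0,\kappa]$, both determined by $h$, with $\Pr(\mathcal E^c)\le n^{-6}$ and $\mathbb E\xi^2\le C\ell/(mn)$, such that:*

*(a) On $\mathcal E$, $\|h(y_t)\|^2\le2\kappa^2\|y_t\|^4$ for all $t$.*

*(b) For every outcome and every $\alpha\in\mathbb R^T$,*
$$\Big\|\sum_t\alpha_ty_ty_t^\top\Big\|_F\le\kappa\Big(\Big\|\sum_t\alpha_th(y_t)\Big\|+\xi\sum_t|\alpha_t|\,\|y_t\|^2\Big).$$

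*Proof.* By homogeneity we may assume that all $y_t$ are unit vectors.

We first recall the tensorization argument of [12]. Suppose independent random vectors $u,v$ satisfy $\mathbb E|u^\top y|\ge\beta_1\|y\|$ and $\mathbb E|v^\top y|\ge\beta_2\|y\|$ for all $y$. For a matrix $G$ with columns $g_l$, Jensen's inequality gives
$$\mathbb E|u^\top Gv|\ge\beta_2\,\mathbb E\|G^\top u\|\ge\beta_2\Big(\sum_l(\mathbb E|u^\top g_l|)^2\Big)^{1/2}\ge\beta_1\beta_2\|G\|_F .$$
So the lower bounds in (1) multiply under Kronecker products. The upper bounds multiply too, since they are bounds on spectral norms.

Let $\mathbb E'$ denote expectation given $F'$, and let $X_i\in\mathbb R^T$ have entries $X_{it}=(u_i^\top y_t)(v_i^\top y_t)$. We obtain
$$\mathbb E'|X_i^\top\alpha|\ge\frac1\kappa\Big\|\sum_t\alpha_ty_ty_t^\top\Big\|_F,\qquad \mathbb E'X_{it}^2\le\kappa^2. \tag{2}$$

(a) Let $\mathcal E$ be the event that the inequalities in (a) hold. By Hoeffding's inequality, all entries of all vectors $F'y_t$ have square at most $\ell'$, except with probability $2NTe^{-\ell'/2}=n^{-6}/2$. Given such an $F'$, the quantity $\|h(y_t)\|^2$ is an average of $S$ independent variables in $[0,\ell'^2]$ with mean at most $\kappa^2$. By the Chernoff bound, it exceeds $2\kappa^2$ with probability at most
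$$e^{-S\kappa^2/(3\ell'^2)}\le n^{-6}/(2T).$$
A union bound gives $\Pr(\mathcal E^c)\le n^{-6}$.

(b) Define
$$\xi=\sup_{\|\alpha\|_1\le1}\Big(\mathbb E'|X_1^\top\alpha|-\frac1S\sum_i|X_i^\top\alpha|\Big).$$
By (2), $0\le\xi\le\kappa$. Cauchy–Schwarz gives $\frac1S\sum_i|X_i^\top\alpha|\le\|\sum_t\alpha_th(y_t)\|$, so the inequality in (b) follows from (2).

It remains to bound $\mathbb E\xi^2$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [16, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ inside the square, so
$$\mathbb E'\xi^2\le4\,\mathbb E'\sup_{\|\alpha\|_1\le1}\Big(\frac1S\sum_i\varepsilon_i|X_i^\top\alpha|\Big)^2\le16\,\mathbb E'\max_t\Big(\frac1S\sum_i\varepsilon_iX_{it}\Big)^2 .$$
Given the $X_i$, each of the last $T$ averages is subgaussian with variance proxy $\rho^2/S$, where $\rho=\max_t\|h(y_t)\|$. Hence $\mathbb E\xi^2\le C\ell\,\mathbb E\rho^2/S$. By (a) and $\rho\le n$, we have $\mathbb E\rho^2\le2\kappa^2+1$. ∎

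**A low-rank estimate.** Let $\Omega,\Psi\in\mathbb R^{n\times m}$ have independent entries, uniform on $\{\pm1/\sqrt m\}$. For a symmetric matrix $G$, let $Q$ be an orthonormal basis of the range of $G\Omega$, and put
$$\widehat G=QQ^\top\Psi(G\Psi)^\top. \tag{3}$$
This is a variant of the two-sided sketch of [7, 22]. It has rank at most $m$ and can be computed from $G\Omega$, $G\Psi$ and $\Psi$.

**Lemma 1.** *We have $\|G-\mathbb E\widehat G\|_2\le\sqrt{2/m}\,\|G\|_F$ and $\mathbb E\|\widehat G\|_F^2\le3\|G\|_F^2$.*

*Proof.* For a uniform sign vector $s$, the product $(u^\top s)(v^\top s)$ has mean $u^\top v$ and variance at most $2\|u\|^2\|v\|^2$. Therefore, for fixed matrices $U_1,U_2$,
$$\mathbb E\|U_1^\top(\Psi\Psi^\top-I)U_2\|_F^2\le\tfrac2m\|U_1\|_F^2\|U_2\|_F^2, \tag{4}$$
and the same holds for $\Omega$.

Given $\Omega$, the estimate $\widehat G$ has mean $QQ^\top G$. By (4) and $\|Q\|_F^2\le m$, its mean squared Frobenius deviation is at most $2\|G\|_F^2$. This proves the second claim.

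For a fixed unit vector $y$, the vector $G\Omega\Omega^\top y$ lies in the range of $Q$. Hence
$$\|(G-\mathbb E\widehat G)y\|\le\mathbb E\|(I-QQ^\top)Gy\|\le\mathbb E\|G(I-\Omega\Omega^\top)y\|\le\sqrt{2/m}\,\|G\|_F. \qquad∎$$

### 3.2 Factorization Machine by HSFTRL

HSFTRL maintains an orthonormal basis $V$ of the dominant feature directions, and computes the residual $r_t=(I-VV^\top)x_t$. Its prediction is the sum of three parts:

- The matrix $Z$ runs exact FTRL on the features $x_tx_t^\top-r_tr_t^\top$.
- The matrix $W$ is the slow, low-rank learner on $r_tr_t^\top$.
- The vector $\theta$ is the fast learner, which runs FTRL on $h(r_t)$.

To choose $V$, we run Frequent Directions (FD) [9, 17] on the rows $\sqrt{|q_t|}\,x_t^\top$. Rows are appended to a buffer $B$. When $B$ has $8m$ rows, we take its SVD and subtract $\sigma_{4m}(B)^2$ from every squared singular value, truncating at zero. The new rows are the right singular vectors scaled by the remaining nonzero singular values. Let $K_t=B^\top B$ after round $t$, with $K_0=0$.

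Let $\operatorname{shrink}(X)$ subtract $\sigma_{m+1}(X)$ from every singular value of $X$, truncating at zero. Let $\Pi_\tau$ be the Frobenius projection onto $\{X:\|X\|_*\le\tau\}$. This projection also only lowers singular values.

**Algorithm 1** Hashed SFTRL (HSFTRL)

1. **Input:** $\eta,\tau>0$, $m$ and $T$. Set $\Lambda=(\tau/\eta)\sqrt{n/\ell}$ and $\gamma=24\kappa^2\eta$.
2. Let $B$ and $V$ be empty, and let $Z=W=0$. Start the first *epoch*.
3. *Open a block:* draw fresh independent $h,\Omega,\Psi$, and set $\theta=0$, $Y=Y'=0$, $w=0$.
4. **For** $t=1,\dots,T$:
   - (a) Receive $x_t$ and let $r_t=(I-VV^\top)x_t$.
   - (b) Predict $z_t=x_t^\top Zx_t+r_t^\top Wr_t+\theta^\top h(r_t)$, and obtain $q_t=\phi_t'(z_t)$.
   - (c) Set $Z\leftarrow Z-\eta q_t(x_tx_t^\top-r_tr_t^\top)$ and $\theta\leftarrow\theta-\gamma q_th(r_t)$.
   - (d) Set $Y\leftarrow Y+q_tr_tr_t^\top\Omega$, $\;Y'\leftarrow Y'+q_tr_tr_t^\top\Psi$ and $w\leftarrow w+|q_t|\|r_t\|^2$.
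   - (e) Insert $\sqrt{|q_t|}\,x_t^\top$ into the FD sketch.
   - (f) **If** $w\ge\Lambda$, the block is complete:
     - Form $\widehat G$ from $Y$ and $Y'$ by (3), and set $W\leftarrow\Pi_\tau(\operatorname{shrink}(W-\eta\widehat G))$.
     - **While** $(I-VV^\top)K_t(I-VV^\top)$ has an eigenvalue above $\Lambda$, append a unit top eigenvector to $V$. If it is the $m$-th vector appended in this epoch, the epoch is complete. In that case replace $V$ by an orthonormal basis of $\operatorname{range}(K_t)$, set $Z=0$, and start a new epoch.
     - Open a new block as in Step 3.

The prediction is a quadratic form $x_t^\top\Theta_tx_t$, where $\Theta_t$ is determined before $x_t$ arrives. Thus HSFTRL plays an FM model in the sense of [19].

**Cost.** The basis $V$ has at most $9m$ columns. We store $Z=VL^\top+LV^\top$ through the factor $L$. Step (c) subtracts $\frac12\eta q_t(x_t+r_t)(V^\top x_t)^\top$ from $L$, and $L$ gains a zero column whenever $V$ grows. The matrix $W$ is kept in factored form. The total space is $O(md+\ell^3)$ numbers.

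Steps (a)–(e) take amortized time $O(md+d^{1+1/p}+\ell^3)$. Completing a block takes time $O(m^2d+\ell^3)$, because one SVD of $B(I-VV^\top)$ supplies all the appended vectors. If $\|\nabla_t\|_F\le D$, a complete block has at least $\Lambda/D$ rounds. For the step sizes in Corollary 1 below, this is at least $m$ once $T\ge2m\ell^2$. If also $m\ge d^{1/p}$ and $md\ge\ell^3$, then both the space and the amortized time are $O(md)$, as for SFTRL.

## 4 THEORETICAL ANALYSIS

We first bound the slow and the fast learner, and then count blocks and epochs.

Let $J$ be the number of nonempty blocks and $R$ the number of completed epochs. Block $j$ consists of the rounds $I_j$ and predicts with the matrix $W_j$. Let $Z_t$ and $\theta_t$ be the values used in round $t$, and put
$$G_j=\sum_{t\in I_j}q_tr_tr_t^\top,\qquad w_t=|q_t|\|r_t\|^2\le\|\nabla_t\|_F .$$
If the last block is incomplete, we still define $\widehat G_J$ and $W_{J+1}$ by Step (f). The algorithm has finitely many random outcomes, so all expectations below are finite.

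**Lemma 2.** *The slow learner satisfies*
$$\mathbb E\sum_{j\le J}\langle G_j,W_j-\Theta_*\rangle\le\frac{\|\Theta_*\|_F^2}{2\eta}+4\eta\,\mathbb E\sum_{j\le J}\|G_j\|_F^2+\frac{3\tau^2}{\eta m}\,\mathbb EJ .$$

*Proof.* Let $X=W_j-\eta\widehat G_j$, $X'=\operatorname{shrink}(X)$ and $\delta_j=\sigma_{m+1}(X)$. Then $\|X-X'\|_2\le\delta_j$ and $\langle X-X',X'\rangle\ge0$. Consequently $\langle X-X',X'-\Theta_*\rangle\ge-\tau\delta_j$, and
$$\|W_{j+1}-\Theta_*\|_F^2\le\|X'-\Theta_*\|_F^2\le\|W_j-\eta\widehat G_j-\Theta_*\|_F^2+2\tau\delta_j. \tag{5}$$
Shrinking lowers each of the top $m$ singular values by $\delta_j$, and $\widehat G_j$ has rank at most $m$. Hence
$$\|W_{j+1}\|_*\le\|W_j\|_*+\eta\sqrt m\,\|\widehat G_j\|_F-m\delta_j. \tag{6}$$
Summing (6) gives $\sum_j\delta_j\le\eta\sum_j\|\widehat G_j\|_F/\sqrt m$. Expanding and summing (5) then gives
$$\begin{aligned}\sum_j\langle\widehat G_j,W_j-\Theta_*\rangle&\le\frac{\|\Theta_*\|_F^2}{2\eta}+\sum_j\Big(\frac\eta2\|\widehat G_j\|_F^2+\frac{\tau}{\sqrt m}\|\widehat G_j\|_F\Big)\\&\le\frac{\|\Theta_*\|_F^2}{2\eta}+\eta\sum_j\|\widehat G_j\|_F^2+\frac{\tau^2J}{2\eta m}.\end{aligned}$$

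The matrices $\Omega,\Psi$ of block $j$ influence neither the predictions in that block nor its length. They are therefore independent of $G_j$, $W_j$ and the event $\{j\le J\}$, taken jointly. Let $\mathbb E_j$ denote expectation over these two matrices. Lemma 1 gives $\mathbb E_j\|\widehat G_j\|_F^2\le3\|G_j\|_F^2$. Since $\|W_j-\Theta_*\|_*\le2\tau$, it also gives
$$\mathbb E_j\langle G_j-\widehat G_j,W_j-\Theta_*\rangle\le2\tau\sqrt{2/m}\,\|G_j\|_F\le\eta\|G_j\|_F^2+\frac{2\tau^2}{\eta m}.$$
Adding these bounds proves the lemma. ∎

The term $\|G_j\|_F^2$ can be quadratic in the length of the block. The next lemma shows that the fast learner cancels it.

**Lemma 3.** *The fast learner satisfies*
$$\mathbb E\Big[\sum_{t\le T}q_t\theta_t^\top h(r_t)+4\eta\sum_{j\le J}\|G_j\|_F^2\Big]\le C\eta\,\mathbb E\sum_{t\le T}w_t^2+\frac{C\tau^2}{\eta m}\,\mathbb EJ,$$
*where $h$ denotes the hash of the current block.*

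*Proof.* Condition on the history before block $j$, which determines $V$ and whether the block exists. The vectors $y_t=(I-VV^\top)x_t$, $t\le T$, are then fixed, so Theorem 2 applies to the fresh hash.

All sums in this proof run over $t\in I_j$. Let $\bar w$ be the last weight $w_t$ of the block. The earlier weights sum to less than $\Lambda$. Put
$$g=\sum q_th(r_t),\qquad P_j=\sum q_t\theta_t^\top h(r_t).$$

Suppose $\mathcal E$ holds. Since $\theta$ starts from zero, expanding $\|g\|^2$ and using Theorem 2(a) gives
$$P_j=-\frac\gamma2\|g\|^2+\frac\gamma2\sum q_t^2\|h(r_t)\|^2\le-\frac\gamma2\|g\|^2+\gamma\kappa^2\sum w_t^2 .$$
Theorem 2(b) holds for all coefficient vectors, so we may take $\alpha_t=q_t\mathbf 1\{t\in I_j\}$. As $\xi\le\kappa$, we get $\|G_j\|_F\le\kappa(\|g\|+\xi\Lambda+\kappa\bar w)$. By the choice $\gamma=24\kappa^2\eta$,
$$4\eta\|G_j\|_F^2\le\frac\gamma2\big(\|g\|^2+\xi^2\Lambda^2+\kappa^2\bar w^2\big).$$
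When we add the last two displays, the terms in $\|g\|^2$ cancel.

Suppose $\mathcal E$ fails. From $\|h(r)\|\le n\|r\|^2$ we get $\|\theta_t\|\le\gamma n\Lambda$. Therefore
$$P_j\le\gamma n^2\Lambda(\Lambda+\bar w)\le\gamma(2n^4\Lambda^2+\bar w^2),\qquad 4\eta\|G_j\|_F^2\le4\eta(\Lambda+\bar w)^2\le\gamma(\Lambda^2+\bar w^2).$$

In both cases,
$$P_j+4\eta\|G_j\|_F^2\le2\gamma\kappa^2\sum w_t^2+\gamma\Lambda^2\big(\xi^2+3n^4\mathbf 1_{\mathcal E^c}\big).$$
The conditional expectation of the last term is at most $C\eta\Lambda^2\ell/(mn)=C\tau^2/(\eta m)$. Summing over the blocks completes the proof. ∎

Together, the two lemmas bound the regret in terms of $J$ and $R$.

**Theorem 3.** *Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_T(\Theta_*)\le\frac{\|\Theta_*\|_F^2}{\eta}+C\eta\,\mathbb E\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{C\tau^2}{\eta}\,\mathbb E\Big[\frac Jm+R\Big].$$

*Proof.* Let $\Gamma_t=x_tx_t^\top-r_tr_t^\top$, so that $\|\Gamma_t\|_F^2=\|x_t\|^4-\|r_t\|^4$. Since $Z_t=VL^\top+LV^\top$ and $V^\top r_t=0$, we have $x_t^\top Z_tx_t=\langle\Gamma_t,Z_t\rangle$. By convexity, the regret is at most
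$$\sum_tq_t(z_t-x_t^\top\Theta_*x_t)=\sum_t\langle q_t\Gamma_t,Z_t-\Theta_*\rangle+\sum_j\langle G_j,W_j-\Theta_*\rangle+\sum_tq_t\theta_t^\top h(r_t). \tag{7}$$

Within an epoch, $Z$ starts at zero and moves by $-\eta q_t\Gamma_t$. Telescoping $\|Z_t-\Theta_*\|_F^2$ in each epoch bounds the first sum on the right by
$$(R+1)\frac{\|\Theta_*\|_F^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|_F^2 .$$
Adding Lemmas 2 and 3 bounds the expectation of the other two sums. Finally use $\|\Theta_*\|_F\le\tau$ and $w_t\le\|\nabla_t\|_F$. ∎

It remains to show that there are few blocks and epochs when the tail is small.

**Lemma 4.** *For every $0\le k\le m$ and every random outcome,*
$$\max\big\{(J-1)\log\tfrac32,\;Rm\log2\big\}\le2k\log\Big(1+\frac{\Delta_0}{\Lambda}\Big)+\frac{3\Delta_k}{\Lambda}.$$

*Proof.* Let $A_t=\sum_{s\le t}|q_s|x_sx_s^\top$, and let $E_t=A_t-K_t$ be the matrix discarded by FD. It is nondecreasing in the semidefinite order. We use the potential
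$$\Phi_t=\log\det(I+K_t/\Lambda)+\operatorname{tr}(E_t)/\Lambda,\qquad\Phi_0=0 .$$

*Final value.* An FD step that subtracts $\delta$ discards a matrix of spectral norm at most $\delta$ and trace at least $4m\delta$. Hence $\|E_T\|_2\le\operatorname{tr}(E_T)/(4m)$. Projecting out the top $k$ eigenvectors of both $A^+$ and $A^-$ shows that $\operatorname{tail}_{2k}(A_T)\le\Delta_k$. Since $0\preceq E_T\preceq A_T$,
$$\operatorname{tr}E_T\le2k\|E_T\|_2+\Delta_k\le\tfrac12\operatorname{tr}E_T+\Delta_k,$$
so $\operatorname{tr}E_T\le2\Delta_k$. Also $K_T\preceq A_T$. We bound the top $2k$ eigenvalues of $A_T$ by $\Delta_0$ and use $\log(1+x)\le x$ for the others. This gives
$$\Phi_T\le2k\log(1+\Delta_0/\Lambda)+3\Delta_k/\Lambda. \tag{8}$$

*Increments.* For $s\le t$, put $H=\Lambda I+K_s$ and
$$H'=H+A_t-A_s=\Lambda I+K_t+(E_t-E_s).$$
Concavity of $\log\det$ gives $\log\det H'\le\log\det(\Lambda I+K_t)+\operatorname{tr}(E_t-E_s)/\Lambda$. Therefore
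$$\Phi_t-\Phi_s\ge\log\frac{\det H'}{\det H}\ge0. \tag{9}$$

*Blocks.* Let a complete block consist of the rounds $s+1,\dots,t$. By Step (f), its basis $V$ satisfies $(I-VV^\top)K_s(I-VV^\top)\preceq\Lambda I$. For each round $i$ of the block, Cauchy–Schwarz gives
$$\|r_i\|^4=(r_i^\top x_i)^2\le(r_i^\top Hr_i)(x_i^\top H^{-1}x_i)\le2\Lambda\|r_i\|^2\,x_i^\top H^{-1}x_i .$$
Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain
$$\frac{\det H'}{\det H}\ge1+\sum_i|q_i|\,x_i^\top H^{-1}x_i\ge1+\frac{\sum_iw_i}{2\Lambda}\ge\frac32 .$$
At least $J-1$ blocks are complete, so (9) gives $(J-1)\log\frac32\le\Phi_T$.

*Epochs.* Let a complete epoch consist of the rounds $s+1,\dots,t$. Let $U=[v_1,\dots,v_m]$ hold the vectors appended during it, where $v_i$ is appended in round $t_i$. These vectors are orthonormal and orthogonal to $\operatorname{range}(K_s)$, so $HU=\Lambda U$. Since $H^{-1/2}H'H^{-1/2}\succeq I$, eigenvalue interlacing gives
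$$\frac{\det H'}{\det H}\ge\det\big(U^\top H^{-1/2}H'H^{-1/2}U\big)=\Lambda^{-m}\det(U^\top H'U).$$
By Gram–Schmidt in the inner product defined by $H'$,
$$\det(U^\top H'U)=\prod_{i=1}^m\ \min_{u\in\operatorname{span}(v_{i+1},\dots,v_m)}(v_i+u)^\top H'(v_i+u).$$

Consider the basis $V$ just before $v_i$ is appended. The vector $v_i$ is an eigenvector of $(I-VV^\top)K_{t_i}(I-VV^\top)$ with eigenvalue above $\Lambda$. Every $u$ in the minimum is orthogonal to $V$ and to $v_i$. Hence $u^\top K_{t_i}v_i=0$ and $v_i^\top K_{t_i}v_i>\Lambda$. As $H'\succeq\Lambda I+K_{t_i}$, each factor of the product is at least $2\Lambda$.

Thus $\det H'/\det H\ge2^m$, and (9) gives $Rm\log2\le\Phi_T$. Both claims now follow from (8). ∎

Substituting Lemma 4 and $\Lambda=(\tau/\eta)\sqrt{n/\ell}$ into Theorem 3 proves our main result.

**Theorem 4.** *Fix any sequence of examples with convex losses, any $\eta,\tau>0$, and any $\Theta_*$ with $\|\Theta_*\|_*\le\tau$. For every $0\le k\le m$, HSFTRL satisfies*
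$$\begin{aligned}\mathbb E\,\mathrm{Regret}_T(\Theta_*)\le{}&\frac{\|\Theta_*\|_F^2}{\eta}+C\eta\,\mathbb E\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{C\tau^2}{\eta m}\Big(1+k\,\mathbb E\log\Big(1+\frac{\Delta_0}{\Lambda}\Big)\Big)\\&+C\sqrt{\frac\ell d}\cdot\frac{\tau}{m}\,\mathbb E\Delta_k .\end{aligned}$$

The first two terms are those of Theorem 1, up to constants. The third has no counterpart there. After tuning, it is absorbed into the $\tau\sqrt T$ term when $k\le m/\ell$, and it costs at most a factor of order $\sqrt\ell$ in that term otherwise.

**Corollary 1.** *Suppose that $\|\nabla_t\|_F\le D$ always holds. For $0\le k\le m$ and $\eta=\tau\sqrt{1+k\ell/m}\,/(D\sqrt T)$,*
$$\mathbb E\,\mathrm{Regret}_T(\Theta_*)\le C\tau D\sqrt{T\Big(1+\frac{k\ell}m\Big)}+C\sqrt{\frac\ell d}\cdot\frac\tau m\,\mathbb E\Delta_k .$$
*In particular, $k=0$ gives the bound $C\tau D\big(\sqrt T+T\sqrt\ell/(m\sqrt d)\big)$.*

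*Proof.* We have $\Delta_0\le DT$, so $\Delta_0/\Lambda\le\ell\sqrt{2T/n}$ and $\log(1+\Delta_0/\Lambda)\le C\ell$. Substitute these bounds into Theorem 4. ∎

## 5 LOWER BOUNDS

An *$M$-bit learner* carries at most $M$ bits from one round to the next. It knows $t$, has unlimited computation, and may read a random string free of charge. Its prediction may be any function of these and of $a_t$, not necessarily a quadratic form.

**Theorem 5.** *Let $1\le M\le\lfloor d/2\rfloor^2/16$. For every $M$-bit learner, there are a fixed sequence with $\|a_t\|=1$ and $\phi_t(z)=|z-b_t|$, and a comparator with $\|\Theta_*\|_*\le\tau$, such that*
$$\mathbb E\,\mathrm{Regret}_T(\Theta_*)\ge c\tau\Big(\sqrt T+T\min\Big\{\frac1{\sqrt M},\frac{\sqrt d}M\Big\}\Big).$$
*For a deterministic learner, the regret can also be forced to be at least $c\tau T\min\{1,d/M\}$.*

*Proof.* It suffices to force each term separately.

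For the term $\sqrt T$, take $a_t=e_1$ and independent uniform labels $b_t=\pm\tau$. Any prediction has expected loss at least $\tau$. By Khintchine's inequality, the better of the comparators $\pm\tau e_1e_1^\top$ has expected total loss at most $\tau T-c\tau\sqrt T$. Averaging gives a fixed sequence.

For the linear terms, let $\nu=\min\{16M,\lfloor d/2\rfloor\}$ and $\mu=\lceil16M/\nu\rceil$. Then $\mu\le\nu$ and $16M\le\mu\nu\le32M$. For $X\in\{\pm1\}^{\mu\times\nu}$, define
$$\Theta_X=\beta\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad\beta=\frac{\tau}{2\mu\sqrt\nu}\ge\frac{\tau\sqrt\nu}{64M},$$
padded with zeros to size $n\times n$. Then $\|\Theta_X\|_*\le2\beta\sqrt\mu\,\|X\|_F=\tau$.

We use features $a=(u,v,0)/\sqrt2$ with unit vectors $u\in\mathbb R^\mu$ and $v\in\mathbb R^\nu$, and labels $\beta u^\top Xv$. On such examples $\Theta_X$ has zero loss.

Given $t$ and the random string, the learner uses one of at most $2^M$ prediction functions, and this list does not depend on $X$. By Hoeffding's inequality, any $2^M$ Hamming balls of radius $\mu\nu/4$ cover at most a fraction
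$$2^Me^{-\mu\nu/8}<\tfrac12 \tag{10}$$
of all sign matrices.

*Randomized learners.* Draw $X$ uniformly. In each round take $(u,v)=(e_i,e_j)$ for an independent uniform pair $(i,j)$. The signs of a prediction function on these features form a sign matrix. By (10), with probability at least $1/2$, every function on the list for round $t$ errs by at least $\beta$ on a quarter of the pairs. The expected regret is therefore at least $\beta T/8$. Averaging fixes $X$ and the sequence.

*Deterministic learners.* Say that a function *fits* $X$ if its error is below $\beta\sqrt\nu/2$ for all unit $u,v$. If it fits both $X$ and $X'$, then $\|X-X'\|_2<\sqrt\nu$. Hence $\|X-X'\|_F^2<\mu\nu$, and the two matrices differ in fewer than $\mu\nu/4$ entries.

By (10) and averaging, there is an $X$ such that, in at least $T/2$ rounds, no function on the list fits it. We simulate the learner, and in each such round we choose a feature on which it errs by at least $\beta\sqrt\nu/2$. The regret is at least $\beta\sqrt\nu\,T/4\ge c\tau T\min\{1,d/M\}$. ∎

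Section 3 counts real numbers, while Theorem 5 counts bits. The next result compares the two bounds in the same model.

**Corollary 2.** *Consider features with $\|a_t\|\le1$, convex $1$-Lipschitz losses, and comparators of nuclear norm at most $\tau$. For $C(d\ell+\ell^4)\le M\le\lfloor d/2\rfloor^2/16$, the minimax expected regret of $M$-bit learners lies between*
$$c\tau\Big(\sqrt T+\frac{T\sqrt d}M\Big)\qquad\text{and}\qquad C\tau\Big(\sqrt T+\ell^{3/2}\,\frac{T\sqrt d}M\Big).$$

*Proof.* The lower bound is Theorem 5. For the upper bound, run Algorithm 1 with $\eta=\tau/\sqrt T$ and keep $V$ empty, so that $B$ and $Z$ are not needed. The proof of Theorem 3 applies with $R=0$ and $J\le1+2T/\Lambda$. It bounds the expectation of (7) by $C\tau(\sqrt T+T\sqrt\ell/(m\sqrt d))$.

Round the entries of $x_t$ and the value $q_t$ toward zero to multiples of $\zeta=(nT)^{-3}$. The bound on (7) holds for the rounded data, since its proof does not use that $q_t$ is a derivative. Up to fixed scale factors, the entries of $\theta,Y,Y'$ and $w$ are now integers of $O(\ell)$ bits, and we store them exactly. Because $|z_t|\le C\tau n^{5/2}$, replacing the rounded $x_t$ and $q_t$ by the true values changes the left side of (7) by at most $C\tau$.

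After each block, write $W=\tau L_1L_2^\top$ with $L_i\in\mathbb R^{n\times m}$ and $\|L_i\|_F\le1$, and round both factors in the same way. This keeps the rank at most $m$ and the nuclear norm at most $\tau$. It moves $W$ by at most $2\tau\zeta n$ in nuclear norm. The resulting errors in (5) and (6) add at most $CT\tau^2\zeta n/\eta\le C\tau$ to the regret.

The learner uses $O((md+\ell^3)\ell)$ bits. Choosing $m=\Theta(M/(d\ell))$ proves the claim. ∎

## 6 RELATED WORK

Earlier approaches to learning a matrix in small space fall into two groups. The first keeps low-rank summaries. It includes SFTRL [19], the closest work to ours, and sketched methods for offline matrix optimization [24]. FD is also used to compress preconditioners [8, 23]. Those methods store the parameter itself, which for FM has $d^2$ entries.

The second group projects the features at random [2, 20] and pays for the distortion of the comparator's predictions. In HSFTRL the comparator is never hashed, which is why the term $T/\sqrt{md}$ does not arise.

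Buzaglo et al. [5] recently obtained nearly optimal regret for online PCA in linear memory. Their gains are linear and fixed in advance. With convex losses the gradients depend on the learner's predictions, and Theorem 5 rules out a similar guarantee.

Several of our tools are borrowed. The hash follows the design of tensorized subsampled transforms [3], with the matrices of Kashin [14] and Indyk and Szarek [12] in place of the Hadamard matrix. Its analysis is in the spirit of the small-ball method [15]. Growing a subspace by heavy residual eigenvectors comes from online PCA [4, 13], and counting updates through a determinant comes from linear bandits [1]. Separating heavy components from a hashed tail is familiar from CountSketch [6]. Scaled sign matrices are the usual hard instances for trace-norm prediction [11], and the telescoping regret arguments are standard [10].

To our knowledge, the cancellation between Lemmas 2 and 3 and the resulting trade-off are new.

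## 7 CONCLUSION

We have shown that randomization reduces the tail term in the regret of SFTRL by a factor $\sqrt{d/\log(dT)}$ in essentially the same space. For convex Lipschitz losses and $M$ bits of memory, with $M$ between roughly $d$ and $d^2$, the minimax regret of online FM is $\tilde\Theta(\tau\sqrt T+\tau T\sqrt d/M)$.

The result is theoretical: the constants are not optimized, and we have not run experiments. The lower bound uses the absolute loss, and the optimal trade-off for smooth losses remains open.

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. In *NIPS*.

[2] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan. 2019. Distributed learning with sublinear communication. In *ICML*. arXiv:1902.11259.

[3] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

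[4] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. 2015. Online principal components analysis. In *SODA*.

[5] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. 2026. Nearly optimal online PCA with linear memory. arXiv:2612.21107.

[6] M. Charikar, K. Chen, and M. Farach-Colton. 2002. Finding frequent items in data streams. In *ICALP*.

[7] K. L. Clarkson and D. P. Woodruff. 2009. Numerical linear algebra in the streaming model. In *STOC*.

[8] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. 2023. Sketchy: Memory-efficient adaptive regularization with frequent directions. In *NeurIPS*.

[9] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. 2016. Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 5, 1762–1792.

[10] E. Hazan. 2016. Introduction to online convex optimization. *Foundations and Trends in Optimization* 2, 3–4, 157–325.

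[11] E. Hazan, S. Kale, and S. Shalev-Shwartz. 2012. Near-optimal algorithms for online matrix prediction. In *COLT*.

[12] P. Indyk and S. Szarek. 2010. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. In *RANDOM*. arXiv:1001.0041.

[13] Z. Karnin and E. Liberty. 2015. Online PCA with spectral bounds. In *COLT*.

[14] B. S. Kashin. 1977. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 2, 334–351.

[15] V. Koltchinskii and S. Mendelson. 2015. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015, 23, 12991–13008.

[16] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[17] E. Liberty. 2013. Simple and deterministic matrix sketching. In *KDD*.

[18] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, and R. Vershynin. 2005. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.* 589, 1–19.

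[19] L. Luo, W. Zhang, Z. Zhang, W. Zhu, T. Zhang, and J. Pei. 2018. Sketched Follow-The-Regularized-Leader for online factorization machine. In *KDD*.

[20] N. Pham and R. Pagh. 2013. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*.

[21] S. Rendle. 2010. Factorization machines. In *ICDM*.

[22] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. 2017. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38, 4, 1454–1485.

[23] S. Yang, Y. Wan, Y. Wang, and L. Zhang. 2026. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792.

[24] A. Yurtsever, M. Udell, J. A. Tropp, and V. Cevher. 2017. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. In *AISTATS*.
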